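\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\Wb}{\mathbf W}
\newcommand{\wb}{\mathbf w}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\xb}{\mathbf x}
\newcommand{\zb}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\txi}{\tilde{\boldsymbol\xi}}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\cB}{\mathcal B}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bl}{\bar\lambda}

\title{Reversing the Generalization Gap: Adam Needs Only Linear Width\\ Where Gradient Descent Needs Exponential Width}
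\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zou, Cao, Li and Gu explained the generalization gap between Adam and gradient descent (GD) with a data model in which Adam flips the sign of a sparse feature while GD learns it. We show that the same model and the same two-layer convolutional network also exhibit the opposite gap. Let $\kappa$ be an explicit measure of the strength of the feature noise, and let $\kappa\to\infty$. From a small Gaussian initialization, GD needs width $e^{(1/2+o(1))\kappa}$ to learn the feature. Below this width its limiting test error is at least $1/2-o(1)$ for \emph{every} positive weight decay, including values at which it fits the training data. Adam, with weight decay in a polynomially wide range, needs only width of order $\kappa$: at width $m$ it succeeds with probability $(1-e^{-m/(e^2\kappa)})^2+o(1)$. The reason is that under Adam the $\ell_2$ penalty soft-thresholds the random initialization, whereas under GD it only rescales it.
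\end{abstract}

\section{Introduction}

Adam \citep{kingma} and gradient descent often reach solutions with different test errors, and on image data the comparison has usually favored gradient descent \citep{wilson}. \citet{zou} proved that such a gap can survive weight decay. In their model an input has a $1$-sparse feature patch $y\vb$ and a denser noise patch, which contains a faint copy $-\alpha y\vb$ of the feature with the wrong sign. Adam moves all coordinates at the same speed, so it fits the noise first. The enlarged noise activations then amplify the faint copy until the feature weights change sign. This \emph{flip} is why Adam fails on test data.

The example suggests that flipping is a defect of Adam, and that sparse features with denser noise are the worst case for it. Later work on the same model found that small batches let Adam generalize too \citep{tang}. Both papers take the noise so weak that it cannot cause a flip before it has been memorized. This leaves a question open.
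\begin{center}
\emph{\parbox{0.9\textwidth}{\centering Can gradient descent be the algorithm that flips the feature, while Adam learns it?}}
\end{center}
It can, and the separation is exponential. We keep the data model, the network, the objective and the two full-batch algorithms of \citet{zou}, and raise the noise level. The outcome depends on one number $\kappa$. For the cubic activation, $\kappa$ is $\alpha$ times the expected squared norm of the Gaussian noise. We prove three things.

\begin{itemize}[leftmargin=*]
\item GD has a sharp width threshold at $\log m=\kappa/2$. Below it, no choice of weight decay gives a limit better than a random guess. With small weight decay GD has zero training error and test error at least $1/2-o(1)$, which is the behavior that \citet{zou} proved for Adam.

\item Adam with suitable weight decay succeeds once $m/\kappa\to\infty$, and we find its limiting success probability when $m$ is of order $\kappa$. The result is for the discrete algorithm with momentum, and holds at all sufficiently late iterations.

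\item The advantage comes from an implicit pruning of the initialization. Adam with an $\ell_2$ penalty first subtracts the same amount from the magnitude of every initial weight. This removes most of a filter's response to the noise before it removes an unusually large feature weight. The fraction of filters that can learn the feature rises from $e^{-(1/2+o(1))\kappa}$ to $(1+o(1))/(e^2\kappa)$.
\end{itemize}

\paragraph{Notation.} Limits are taken as the sample size $n\to\infty$, and ``with high probability'' means with probability $1-o(1)$. We write $A\ll B$ if $A\le n^{-c}B$ for some constant $c>0$ and all large $n$. We put $\iota=\log n$, and $\tilde O(\cdot)$ hides powers of $\iota$. We write $[x]_+=\max\{x,0\}$, and $\ub[k]$ for the $k$-th entry of $\ub$. The letter $g$ denotes a standard Gaussian variable, with density $\varphi$ and upper tail $Q$.

\section{Related Work}

\noindent\textbf{Generalization of Adam and gradient descent.} The closest works are \citet{zou} and \citet{tang}. In the notation of Section~\ref{sec:setup}, they have $\kappa=o(1)$, and they prove that full-batch or large-batch Adam fails when the weight decay is $o(\sigma_0^{q-2}\sigma_p/n)$. \citet{tang} also show that mini-batch Adam and AdamW generalize, and that Adam does not train when the weight decay is much larger than $\sigma_0^{q-2}$. Our weight decay for Adam lies between these two ranges. Advantages of Adam are known in other settings. \citet{vasudeva} show, for population training with a linear loss on a Gaussian mixture, that Adam without momentum learns a better decision boundary than gradient flow. \citet{li} study its implicit bias under label noise, and \citet{jin} separate its convergence guarantees from those of SGD. We know of no earlier exponential separation in the width that Adam and GD need in order to generalize.

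\smallskip\noindent\textbf{Weight decay and the size of Adam's steps.} \citet{loshchilov} pointed out that an $\ell_2$ penalty does not act as multiplicative shrinkage under Adam. \citet{yaguchi} showed that it rapidly removes inactive ReLU units. We analyze the entrywise form of this effect inside active filters. We use the similarity of Adam to sign descent \citep{balles,zou}, and the bound of \citet{xie} on the average size of its updates.

\smallskip\noindent\textbf{Feature learning, width and sparsity.} Patch models with feature noise go back to \citet{allenzhu}. In a related model without feature noise, \citet{cao} showed that GD learns the feature when $n\cdot\mathrm{SNR}^q$ is large. Our parameters satisfy this condition, so the failure of GD here has a different cause. The view of width as a supply of lottery tickets is due to \citet{frankle}. \citet{edelman} showed that width and a \emph{sparse} initialization together help to learn parities. Here the initialization is dense and the optimizer makes it sparse. That soft thresholding suppresses Gaussian noise while keeping large entries is classical \citep{donoho}.

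\section{Problem Setup and Preliminaries}\label{sec:setup}

\paragraph{Data model.} The training set consists of $n$ independent examples $(\xb_i,y_i)$ from the following distribution.

\begin{definition}[\citealp{zou}]\label{def:data}
Let $\vb=(1,0,\dots,0)^\top\in\mathbb R^d$ and $0<\alpha<1$. The label $y$ is uniform on $\{\pm1\}$. Independently, draw a uniformly random set $\cB\subset\{2,\dots,d\}$ of size $s$. Let $\txi$ have independent $N(0,\sigma_p^2)$ entries on $\cB$ and vanish elsewhere. The input $\xb$ consists of the two patches $y\vb$ and $\bxi=\txi-\alpha y\vb$.
\end{definition}

Fix the activation exponent $q\ge3$, let $\mu=\EE|g|^{q-1}$, and define
\[
\rho=\sigma_p\sqrt s,\qquad \kappa=\rho^2(\alpha\mu)^{2/(q-1)},\qquad \theta=\rho^{q-2}\Big(\frac{\rho^2}{n}+\alpha^2\Big).
\]
Here $\rho$ is the typical norm of the noise. The parameter $\kappa$ compares the feature noise with the feature, as they appear in the gradient of a random filter. The parameter $\theta$ sets the amount of weight decay that we use to prevent memorization.

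\begin{condition}\label{cond}
$d\le\poly(n)$, \ $ns=o(\sqrt d)$, \ $\kappa\to\infty$, \ $\kappa\ll s$, \ and $\theta\ll1$.
\end{condition}

We assume this condition throughout. Its first two parts also hold in \citet{zou}. For large $n$ it implies
\begin{equation}\label{eq:params}
1/n\le\alpha\ll1,\qquad \kappa\ll\rho^2\le n^{2/3},\qquad \alpha^q\kappa=O(\alpha^4\rho^2)=O(\theta^2)\ll1 .
\end{equation}

\paragraph{Two-layer CNN model.} With $\sigma(z)=[z]_+^q$, the output for class $j\in\{\pm1\}$ is
\[
F_j(\Wb,\xb)=\sum_{r=1}^m\big[\sigma(\la\wb_{j,r},y\vb\ra)+\sigma(\la\wb_{j,r},\bxi\ra)\big].
\]
The initial weights are independent $N(0,\sigma_0^2)$. The \emph{margin} of an example is $F_y-F_{-y}$, and a nonpositive margin counts as an error.

\paragraph{Training objective.} Writing $M_i$ for the margin of the $i$-th example, we minimize
\[
L(\Wb)=\frac1n\sum_{i=1}^n\log(1+e^{-M_i})+\frac\lambda2\|\Wb\|_F^2,\qquad\lambda>0.
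\]

\paragraph{Training algorithms.} GD is $\Wb^{(t+1)}=\Wb^{(t)}-\eta\nabla L(\Wb^{(t)})$. Adam starts from $\mathbf M^{(0)}=\mathbf V^{(0)}=\mathbf 0$ and performs the entrywise updates
\begin{gather*}
\mathbf M^{(t+1)}=\beta_1\mathbf M^{(t)}+(1-\beta_1)\nabla L(\Wb^{(t)}),\qquad
\mathbf V^{(t+1)}=\beta_2\mathbf V^{(t)}+(1-\beta_2)[\nabla L(\Wb^{(t)})]^2,\\
\Wb^{(t+1)}=\Wb^{(t)}-\eta\,\mathbf M^{(t+1)}\big/\big(\sqrt{\mathbf V^{(t+1)}}+\epsilon\big),
\end{gather*}
with $0/0=0$. The constants $0\le\beta_1\le\beta_2<1$ are arbitrary, so the usual defaults and sign descent are both covered. We use inverse-polynomial step sizes. Precisely, with $N=mnd(\lambda+\lambda^{-1})/\sigma_0$ and a sufficiently large constant $K=K(q)$, we allow any $0<\eta\le N^{-K}$ and $0\le\epsilon\le N^{-K}$.

\section{Main Results}

We say that an algorithm \emph{succeeds by iteration $T$} if, for every $t\ge T$, the margin of $\Wb^{(t)}$ is at least $1$ on all training examples, and is at least $1$ on a test example with probability $1-o(1/n)$.

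\begin{theorem}[Adam]\label{thm:adam}
Suppose that $\sigma_0\ge1/\poly(n)$, $m(\sigma_0\rho/\alpha)^q\ll1$, and
\[
\theta\ll\lambda/\sigma_0^{q-2}\ll1 .
\]
Let $p=\big(1-e^{-m/(e^2\kappa)}\big)^2$ and $T=5/\eta$.
\begin{itemize}
\item With probability $p+o(1)$, Adam succeeds by iteration $T$.
\item With probability $1-p+o(1)$, Adam loses a class: for some $j$ and all $t\ge T$, we have $F_j(\Wb^{(t)},\xb)=o(1)$ with probability $1-o(1/n)$ over the test example. The test loss is then at least $\frac12\log2-o(1)$.
\end{itemize}
\end{theorem}

Under these assumptions $N\le\poly(n)$, so polynomially many iterations suffice. For GD, the critical width is exponentially larger.

\begin{theorem}[Gradient descent]\label{thm:gd}
Fix $\delta\in(0,1/2)$.
\begin{enumerate}[leftmargin=*]
\item Suppose that $m\le e^{(1/2-\delta)\kappa}$ and $m\big(\sigma_0\rho\sqrt{\log(mn)}\big)^q=o(1)$. With high probability, the following hold simultaneously for all $\lambda>0$ and all allowed $\eta$.
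\begin{enumerate}
\item Every limit point of GD has test error at least $\frac12-o(1)$.
\item If $m\to\infty$ and $m\ll\alpha^{-2q/(q-1)}$, then every iterate has test error at least $\frac12-o(1)$.
\item If $m\ge10\log n$ and $\lambda\le(mnd/\sigma_0)^{-K}$, then the training error is zero for all $t\ge1/(\eta\lambda)$ and at every limit point.
\end{enumerate}
\item Suppose that $m\ge e^{(1/2+\delta)\kappa}$, $\log(1/\sigma_0)=O(\kappa+\log n)$, $m(\sigma_0\rho\sqrt\kappa/\alpha)^q\ll1$, and $\theta\ll\lambda/(\sigma_0\sqrt\kappa)^{q-2}\ll1$. With high probability, GD succeeds by some finite iteration.
\end{enumerate}
\end{theorem}

The condition on $\sigma_0$ in part 1 ensures that the initial outputs are $o(1)$. The iterates of GD are bounded, so limit points exist. Part 1(b) rules out early stopping in its range of widths, and part 2 shows that the constant $1/2$ in the exponent is exact.

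The next instance keeps the relations $s=d^{1/2}/n^2$ and $\sigma_0=d^{-1/4}$ of \citet{zou}. Its feature noise is only as large as a typical noise entry.

\begin{corollary}\label{cor}
Let $q=3$, $d=n^6$, $s=n$, $\sigma_p=\alpha=n^{-1/4}$, $\sigma_0=n^{-3/2}$ and $m=\lceil\sqrt n\rceil$. With high probability, Adam with $\lambda=n^{-13/8}$ succeeds, while GD from the same initialization has test error at least $\frac12-o(1)$ at every iteration and for every $\lambda>0$.
\end{corollary}

Indeed, here $\rho=\kappa=n^{1/4}$, $\theta=2n^{-1/4}$ and $\alpha^{-3}=n^{3/4}$, so Theorem~\ref{thm:adam} and Theorem~\ref{thm:gd}(1b) apply. On this distribution the critical width is of order $n^{1/4}$ for Adam, and is $\exp\big((\frac12+o(1))n^{1/4}\big)$ for GD.

The comparison lets each algorithm choose its own weight decay. We do not claim that a single $\lambda$ makes both algorithms interpolate. At the values used for Adam, GD below its threshold converges to $\Wb=\mathbf 0$ (Appendix~\ref{app:flip}). At much smaller values it interpolates and does not generalize.

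\section{Proof Outline of the Main Results}\label{sec:outline}

With high probability, the supports $\cB_1,\dots,\cB_n$ are disjoint, each class has $(\frac12+o(1))n$ examples, and
\begin{equation}\label{eq:data}
\|\txi_i\|_2=(1\pm1/\iota)\rho,\qquad\|\txi_i\|_\infty\le\iota\sigma_p\qquad\text{for all }i.
\end{equation}
This follows from Gaussian concentration and $s\gg1$, since two supports meet with probability at most $s^2/(d-1)$. We work on this event. Call a test example \emph{typical} if its noise satisfies \eqref{eq:data} and its support misses every $\cB_i$. This has probability $1-o(1/n)$ and does not depend on the label.

We measure weights in units of $\sigma_0$. For a filter $\wb_{j,r}$, whose indices we usually omit, put
\[
\ub=\wb_{j,r}/\sigma_0,\qquad a=j\,\ub[1],\qquad\zeta_i=\la\ub,\txi_i\ra,\qquad\chi_i=jy_i,\qquad z_i=\zeta_i-\alpha\chi_ia .
\]
The filter has the right sign on the feature when $a>0$. Its initial entries $g_k=\ub^{(0)}[k]$ are standard Gaussians. The \emph{force} on a coordinate $x$ is $-\sigma_0^{-q}\partial L/\partial x$. With $\ell_i=1/(1+e^{M_i})$ and $\bl=\lambda/\sigma_0^{q-2}$, the forces on $a$ and on $\ub[k]$ for $k\in\cB_i$ are
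\begin{equation}\label{eq:forces}
f_a=\frac1n\sum_i\ell_i\big[\sigma'(\chi_ia)-\alpha\sigma'(z_i)\big]-\bl a,\qquad
f_k=\frac1n\chi_i\ell_i\sigma'(z_i)\txi_i[k]-\bl\ub[k].
\end{equation}
For the remaining $k\ge2$ we have $f_k=-\bl\ub[k]$. Define
\[
\Psi(\zb)=\Big(\frac{2\alpha}n\sum_i[z_i]_+^{q-1}\Big)^{1/(q-1)}.
\]
This function is monotone, positively homogeneous, and $O(\sqrt\kappa/\rho)$-Lipschitz for $\|\cdot\|_\infty$. While all outputs are $o(1)$ we have $\ell_i=\frac12+o(1)$, so for $a\ge0$,
\begin{equation}\label{eq:key}
f_a=\frac q4\Big[(1+o(1))\,a^{q-1}-(1+o(1))\,\Psi(\zb)^{q-1}\Big]-\bl a .
\end{equation}

\paragraph{Proof outline.} By \eqref{eq:key}, a filter learns the feature only when $a$ exceeds the level $\Psi(\zb)$, which starts near $\sqrt\kappa$. Under GD, weight decay shrinks $a$ and this level by the same factor, so a filter needs $a^{(0)}\gtrsim\sqrt\kappa$. Under Adam, $a$ falls linearly in time while the level falls like a Gaussian tail. An initial value near $\sqrt{2\log\kappa}$ is then enough.

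\subsection{Proof sketch for Adam}

We assume the hypotheses of Theorem~\ref{thm:adam}. The statements about Adam's iterates hold on the high-probability event of Lemma~\ref{lem:conc}. Let $\nu=\eta/\sigma_0$. The moving averages settle after $t_0=O(\log N)$ steps, and we use the clock $\tau_t=(t-t_0)\nu$. Stage I ends at the first iteration $T_1$ with $\tau_{T_1}\ge2\iota$.

\paragraph{Stage I: Pruning the initialization.} Define
\[
S_\tau(x)=\sgn(x)\big[|x|-\tau\big]_+,\qquad V(\tau)=\EE S_\tau(g)^2,\qquad b(\tau)=\sqrt{\kappa V(\tau)}.
\]
We will show that the level at time $\tau$ is about $b(\tau)$. The line $a^{(0)}-\tau$ passes above this curve exactly when $a^{(0)}>h(\kappa)$, where
\[
h(x)=\min_{\tau\ge0}\big\{\tau+\sqrt{xV(\tau)}\big\}.
\]

\begin{lemma}[Critical initial value]\label{lem:h}
As $x\to\infty$, we have $Q(h(x))\sim1/(e^2x)$, $h(x)\sim\sqrt{2\log x}$, and $xV(h(x))=\Theta(1/\log x)$.
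\end{lemma}

We need relative accuracy only up to time $\tau_\circ=h(2\kappa)$. Put
\[
\bar V(\tau)=V(\min\{\tau,\tau_\circ\}),\qquad\bar b=\sqrt{\kappa\bar V},\qquad E=\iota^{-2}\sqrt{\bar V/s}.
\]
These functions are nonincreasing, and $\bar b\ge b(\tau_\circ)=\Theta(1/\sqrt{\log\kappa})$.

\begin{lemma}[Soft thresholding]\label{lem:prune}
For $t_0\le t\le T_1$, all outputs on the training set are $o(1)$, and every filter satisfies $|a^{(t)}|=O(\iota)$,
\[
\max_{k\ge2}\big|\ub^{(t)}[k]-S_{\tau_t}(g_k)\big|\le3E(\tau_t),\qquad\Psi(\zb^{(t)})=b(\tau_t)+o\big(\bar b(\tau_t)\big).
\]
\end{lemma}

\begin{lemma}[Selection of filters]\label{lem:select}
Fix $\delta\in(0,1/2)$ and let $h_\pm=h((1\pm2\delta)\kappa)$. If $h_+\le a^{(0)}\le\sqrt\kappa/2$, then $a^{(T_1)}\ge\iota$. If $a^{(0)}\le h_-$, then $a^{(t)}\le1$ for all $t\ge T_1$.
\end{lemma}

\paragraph{Stage II: Growing the surviving filters.} Call the network \emph{$R$-confined} if every filter satisfies $a\ge-R/\alpha$, and $\la\ub,\txi\ra\le R$ for the noise $\txi$ of every training example and every typical test example. Once pruned, the noise does not return.

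\begin{lemma}[Confinement]\label{lem:confine}
For all $t\ge T_1$, the network is $R$-confined with $R=\alpha^{-1/(q-1)}$.
\end{lemma}

A confined network is governed by the two numbers $G_j=\sigma_0^q\sum_r[a_{j,r}]_+^q$. The next lemma uses only its own hypotheses and applies to both algorithms.

\begin{lemma}[Growth]\label{lem:grow}
Suppose that $A,R\ge1$ satisfy
\[
\alpha R^{q-1}=o(A^{q-1}),\quad\bl=o(A^{q-2}),\quad m\sigma_0^q(A+R/\alpha)^q=o(1),\quad\alpha^q\log(1/\lambda)=o(1).
\]
Suppose that $G_{\pm1}=o(1)$ at some iteration (at least $t_0$, for Adam), and that the network is $R$-confined from then on. Then from that iteration on, $G_{\pm1}=O(\log(1/\lambda))$, and all training and typical test examples have
\[
F_y=G_y+o(1),\qquad F_{-y}=o(1).
\]
If a filter of class $j$ has $a\ge A$ at one of these iterations, then $G_j\ge2-o(1)$ at all sufficiently late iterations. For Adam, $4/\eta+1$ further iterations suffice.
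\end{lemma}

So Adam succeeds when each class has a selected filter. By Lemma~\ref{lem:h}, the number of these in a class is approximately Poisson with mean $m/(e^2\kappa)$.

\subsection{Proof sketch for gradient descent}

Let $c_t=(1-\eta\lambda)^t$, and write a hat for division by $c_t$, as in $\hat a^{(t)}=a^{(t)}/c_t$. With $\nu_t=\eta(\sigma_0c_t)^{q-2}/(1-\eta\lambda)$, homogeneity turns GD into
\begin{equation}\label{eq:hat}
\begin{aligned}
\hat a^{(t+1)}&=\hat a^{(t)}+\nu_t\hat f,\qquad\hat f=\frac1n\sum_i\ell_i\big[\sigma'(\chi_i\hat a)-\alpha\sigma'(\hat z_i)\big],\\
\hat\zeta_i^{(t+1)}&=\hat\zeta_i^{(t)}+\frac{\nu_t}n\chi_i\ell_i\sigma'(\hat z_i)\|\txi_i\|_2^2 .
\end{aligned}
\end{equation}
While the outputs are small, $\lambda$ essentially changes only the clock. This is why one argument covers every $\lambda$.

\paragraph{Stage I: Flipping the feature.} Below the threshold, every filter starts under the level. Its feature weight reaches zero before its noise activations have changed appreciably, unless weight decay stops the clock first.

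\begin{lemma}[Flipping]\label{lem:flip}
Under the hypotheses of Theorem~\ref{thm:gd}(1), with high probability and for all $\lambda>0$, every filter satisfies $\sup_t\hat a^{(t)}\le\sqrt\kappa$ and $\limsup_ta^{(t)}\le0$.
\end{lemma}

\paragraph{Stage II: Fitting without the feature.} A flipped filter stays flipped. For small $\lambda$, GD goes on to fit the training set through the noise. A typical test example shares no noise coordinate with the training set, so in the limit only the flipped weights act on it.

\section{Conclusion and Future Work}

Flipping the feature is not specific to Adam. With stronger noise, GD flips it unless the network is exponentially wide, while Adam with an $\ell_2$ penalty prunes the initialization and succeeds at linear width. The equal coordinate speeds that make Adam quick to memorize dense noise also make it quick to remove a filter's initial response to that noise.

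Our results are asymptotic, and concern full batches, small steps and small Gaussian initializations. They do not cover GD with large steps or large initial outputs. It would be useful to know how much of the pruning survives gradient noise, and whether it can be measured in practical networks.

\appendix

\section{Proof of Theorem~\ref{thm:adam}: Adam}

\subsection{Preliminaries}

We use the tolerance $\omega=N^{-K/10}$. In expressions $N^{\pm C}$, the constant $C$ depends only on $q$. We take $K$ large enough that $N^C\omega=o(1)$ and $N^{C-K}\le\omega^3$ for each such $C$. Every positive level or force bound that we compare with $\omega$ is at least $N^{-C}$.

We analyze Adam up to the first iteration at which some $|a|$ or $z_i$ exceeds $N^2$. Section~\ref{app:finish} shows that there is no such iteration. Until then, the forces are $N^C$-Lipschitz in the normalized weights along the trajectory, and $|f_a|\le N^C$.

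Part (ii) of the next lemma is a quantitative form of the comparison with sign descent in \citet{zou}. Part (iii) is due to \citet{xie}; we include a proof for completeness.

\begin{lemma}[Steps of Adam]\label{lem:steps}
Let $f_t$ be the force on a normalized coordinate at iteration $t$, and let $\Delta_t$ be its increment. There is $t_0=O(\log N)$ such that:
\begin{enumerate}[label=(\roman*)]
\item $|\Delta_t|=O(\nu)$.
\item If $t\ge t_0$ and $|f_t|\ge\omega$, then $\Delta_t=(1\pm\omega)\,\nu\,\sgn(f_t)$.
\item For the coordinate $a$, if $|f_0|\ge\omega$, then $\sum_{t<T}|\Delta_t|\le\nu(T+O(\log N))$ for every $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_t=(1-\beta_1)\sum_{l=0}^t\beta_1^lf_{t-l}$ and $v_t=(1-\beta_2)\sum_{l=0}^t\beta_2^lf_{t-l}^2$, with $v_t=0$ for $t<0$. Then $\Delta_t=\nu p_t/(\sqrt{v_t}+\epsilon\sigma_0^{1-q})$. By Cauchy--Schwarz and the identity $(1-\beta_2)f_t^2=v_t-\beta_2v_{t-1}$,
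\begin{equation}\label{eq:xl}
p_t^2\le(1-\beta_1)\sum_{l=0}^t\beta_1^lf_{t-l}^2=v_t+c_\beta\sum_{l\ge1}\beta_1^{l-1}(v_t-v_{t-l}),
\end{equation}
where $c_\beta=(1-\beta_1)(\beta_2-\beta_1)/(1-\beta_2)\ge0$. The right side is $O(v_t)$, which proves (i).

It follows that $|f_{t-l}-f_t|\le l\omega^3$. By the triangle inequality in $\ell_1$ and in $\ell_2$,
\[
p_t=(1-\beta_1^{t+1})f_t+O(\omega^3),\qquad\sqrt{v_t}=(1-\beta_2^{t+1})^{1/2}|f_t|+O(\omega^3).
\]
Also $\epsilon\sigma_0^{1-q}\le\omega^3$. Choosing $t_0$ with $\beta_2^{t_0}\le\omega^2$ gives (ii).

Part (iii) is immediate from \eqref{eq:xl} if $c_\beta=0$. Otherwise $\beta_2>0$ and $(1-\beta_2)\beta_2^t\omega^2\le v_t\le N^C$. Bound $1-v_{t-l}/v_t$ by $1$ for $t<l$, and by $\log(v_t/v_{t-l})$ for $t\ge l$. The logarithms telescope along each residue class modulo $l$, so $\sum_{t<T}(1-v_{t-l}/v_t)\le O(l^2\log N)$. Then \eqref{eq:xl} gives $\sum_{t<T}(\Delta_t/\nu)^2\le T+O(\log N)$. Finally use $|x|\le(1+x^2)/2$.
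\end{proof}

In particular, every coordinate at iteration $t_0$ is within $\omega$ of its initial value.

We will often use the following \emph{barrier argument}. Suppose that $|x_{t+1}-x_t|\le\omega/2$ and $0\le B_t-B_{t+1}\le\omega/2$. Suppose also that $x_{t+1}-x_t\le B_{t+1}-B_t$ whenever $x_t\in[B_t,B_t+\omega]$. Considering the cases $x_t<B_t$ and $x_t\ge B_t$ gives
\begin{equation}\label{eq:barrier}
x_t\le B_t+\omega\quad\Longrightarrow\quad x_{t+1}\le B_{t+1}+\omega .
\end{equation}
For Adam with $t\ge t_0$, this applies if the force is at most $-\omega$ on $[B_t,B_t+\omega]$ and $B_t-B_{t+1}\le(1-\omega)\nu$. For GD it applies to a constant barrier at which the force is nonpositive.

\begin{proof}[Proof of Lemma~\ref{lem:h}]
We have $V(\tau)=2\int_0^\infty w^2\varphi(\tau+w)\,dw\le e^{-\tau^2/2}$ and $V'(\tau)=-4\int_0^\infty w\varphi(\tau+w)\,dw$. Rescaling $w$ by $1/\tau$ shows that, as $\tau\to\infty$,
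\[
V(\tau)\sim\frac{4\varphi(\tau)}{\tau^3}\sim\frac{4Q(\tau)}{\tau^2},\qquad V'(\tau)\sim-\frac{4\varphi(\tau)}{\tau^2}.
\]
The choice $\tau=\sqrt{2\log x}$ gives $h(x)\le\sqrt{2\log x}+1$. Hence a minimizer $\tau$ has $V(\tau)\le h(x)^2/x\to0$, so it tends to infinity. The first-order condition reads
\[
\sqrt{xV(\tau)}=2V(\tau)/|V'(\tau)|\sim2/\tau .
\]
Therefore $Q(\tau)\sim\tau^2V(\tau)/4\sim1/x$ and $h(x)=\tau+(2+o(1))/\tau$. It follows that $Q(h(x))\sim e^{-2}Q(\tau)\sim1/(e^2x)$. This implies $h(x)^2\sim2\log x$, and the last claim follows from $V\sim4Q/\tau^2$.
\end{proof}

\begin{lemma}[Thresholded initialization]\label{lem:conc}
For a filter, let $X_i(\tau)=\sum_{k\in\cB_i}S_\tau(g_k)\txi_i[k]$. With high probability, all $|g_k|\le\iota$, and uniformly over filters, examples and $\tau\ge0$,
\[
|X_i(\tau)|\le\iota\rho\sqrt{\bar V(\tau)},\qquad\Psi(\mathbf X(\tau))=b(\tau)+o\big(\bar b(\tau)\big).
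\]
\end{lemma}

\begin{proof}
The hypotheses give $m,d\le\poly(n)$. Each estimate below fails with superpolynomially small probability, so polynomial union bounds are allowed. The bound on $|g_k|$ is the Gaussian tail bound.

Fix a filter and $\tau\in[0,\iota]$. The variables $S_\tau(g_k)^2\mathbf 1\{|g_k|\le\iota\}$ lie in $[0,\iota^2]$ and have variance at most $\iota^2\bar V$. Their mean differs from $V$ by a superpolynomially small amount. Since $s\bar V\ge s\,b(\tau_\circ)^2/\kappa\gg1$, Bernstein's inequality gives
\[
\sum_{k\in\cB_i}S_\tau(g_k)^2=sV\pm2s\bar V/\iota\qquad\text{for all }i.
\]
Condition on the supports and the initialization. The variables $X_i/(\rho\sqrt{\bar V})$ are then independent centered Gaussians with variance $V/\bar V+o(1)\le2$. So they are all at most $\iota/2$ in magnitude. Hoeffding's inequality, applied after truncation at this level, gives
\[
\frac1n\sum_i\Big[\frac{X_i}{\rho\sqrt{\bar V}}\Big]_+^{q-1}=\frac\mu2\,(V/\bar V)^{(q-1)/2}+o(1).
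\]
This is the claim about $\Psi$ at the given $\tau$.

The function $X_i$ is $\iota s\sigma_p$-Lipschitz in $\tau$, the function $\sqrt V$ is $1$-Lipschitz, and $\sqrt{\bar V}\ge1/n$. A grid of mesh $1/(sn^3)$ therefore extends both claims to $[0,\iota]$. For $\tau>\iota$ we have $X_i=0$ and $V=o(\bar V)$.
\end{proof}

\subsection{Stage I}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Lemma~\ref{lem:steps}(i) gives $|a|=O(\iota)$ throughout Stage I. We prove the coordinate bound by induction; it holds at $t_0$. If it holds at $t$, then by \eqref{eq:data},
\[
|z_i-X_i(\tau_t)|\le3E\,\iota s\sigma_p+O(\alpha\iota)=o\big(\rho\sqrt{\bar V}\big),
\]
because $\rho\sqrt{\bar V}\ge\rho\,b(\tau_\circ)/\sqrt\kappa\gg1$. Lemma~\ref{lem:conc} and the Lipschitz property of $\Psi$ now give the claim about $\Psi(\zb^{(t)})$. We also get $|z_i|\le2\iota\rho\sqrt{\bar V}$, so the outputs are $\tilde O(m\sigma_0^q\rho^q)=o(1)$.

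The first term of $f_k$ in \eqref{eq:forces} has magnitude at most
\[
\frac qn\big(2\iota\rho\sqrt{\bar V}\big)^{q-1}\iota\sigma_p\le\tilde O(\rho^q/n)\,E\le\bl E/2 .
\]
So whenever $|\ub[k]|\ge E(\tau_t)$, Lemma~\ref{lem:steps}(ii) moves this coordinate toward zero by $(1\pm\omega)\nu$. This holds at every step up to $t$, and we use it to bound the error at $t+1$.

Consider the first iteration, from $t_0$ on, at which $|\ub[k]|\le E$. Before it, the coordinate has the sign of $g_k$. Up to and including it, its magnitude differs from $|g_k|-\tau$ by at most $(1+3\iota)\omega\le E/2$. This proves the bound before that iteration.

From that iteration on, \eqref{eq:barrier} applied to $\pm\ub[k]$ gives $|\ub[k]|\le E+\omega$, since $E$ is $\frac12$-Lipschitz. The inequality $|g_k|-\tau\le\frac32E(\tau)$ holds at that iteration, and it persists because its left side decreases faster than its right side. So the error is at most $\frac52E+\omega\le3E$.
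\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Note that $\bl=o(b(\tau_\circ)^{q-2})$ and $h_\pm\le\tau_\circ=O(\sqrt\iota)$. By \eqref{eq:key} and Lemma~\ref{lem:prune}, for $t_0\le t\le T_1$,
\begin{align}
\tau_t\le\tau_\circ\ \text{ and }\ 0\le a\le\sqrt{1-\delta}\;b(\tau_t)&\quad\Longrightarrow\quad f_a\le-\omega,\label{eq:down}\\
a\ge\sqrt{1+\delta}\;\bar b(\tau_t)&\quad\Longrightarrow\quad f_a\ge\omega.\label{eq:up}
\end{align}

Suppose that $h_+\le a^{(0)}\le\sqrt\kappa/2$. Since $\Psi(\zb^{(0)})\sim\sqrt\kappa$, the initial force is at most $-\omega$. Lemma~\ref{lem:steps}(iii) then gives $a^{(t)}\ge h_+-\tau_t-\omega$. Let $\tau_+\le\tau_\circ$ attain the minimum that defines $h_+$. At the first $t$ with $\tau_t\ge\tau_+$,
\[
a^{(t)}\ge\sqrt{1+2\delta}\;b(\tau_+)-2\omega\ge\sqrt{1+\delta}\;\bar b(\tau_t).
\]
Since $\bar b$ is nonincreasing, \eqref{eq:up} applies at every later step of Stage I. Hence $a^{(T_1)}\ge(1-\omega)(2\iota-\tau_\circ-\nu)\ge\iota$.

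Now suppose that $a^{(0)}\le h_-$. Let $a_\circ=\frac12(\bl/(2q))^{1/(q-2)}\ll1$. For $a\in[a_\circ,2a_\circ]$, whatever the other weights are,
\[
f_a\le qa^{q-1}-\bl a\le-\bl a/2\le-\omega .
\]
Use the barrier $B_t=\max\{h_--(1-\omega)\tau_t,\ a_\circ\}$. When $B_t=a_\circ$, the last display bounds the force on $[B_t,B_t+\omega]$. When $B_t>a_\circ$, we have $\tau_t\le h_-\le\tau_\circ$, and the definition of $h_-$ gives
\[
B_t+\omega\le\sqrt{1-2\delta}\;b(\tau_t)+\iota\omega\le\sqrt{1-\delta}\;b(\tau_t).
\]
So \eqref{eq:down} applies. By \eqref{eq:barrier}, $a^{(t)}\le B_t+\omega$ for all $t\ge t_0$. For $t\ge T_1$ this is $a_\circ+\omega\le1$.
\end{proof}

\subsection{Stage II}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Note that $R=\Theta(\rho/\sqrt\kappa)\le\rho$. Let $D=R/(\iota s\sigma_p)$. We maintain the bounds
\[
\ub[k]\,\sgn(\txi_i[k])\le\frac D2+\omega\ \ (k\in\cB_i),\qquad|\ub[k]|\le\frac D2+\omega\ \ (\text{other }k\ge2),\qquad-a\le\frac R{2\alpha}+\omega .
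\]
By \eqref{eq:data}, they imply confinement. They hold at $T_1$, where $|a|=O(\iota)$, all $S_\tau(g_k)$ vanish, and $E/D=O(b(\tau_\circ)/\iota)=o(1)$. By \eqref{eq:barrier}, it remains to check the forces at the barriers in a confined network.

Let $x=\ub[k]\,\sgn(\txi_i[k])\ge D/2$ with $k\in\cB_i$. If $\chi_i=-1$, the force on $x$ is at most $-\bl D/2$. If $\chi_i=1$, then $z_i\le2R$, and the force is at most
\[
\frac qn(2R)^{q-1}\iota\sigma_p-\frac{\bl D}2=D\Big(O\big(\iota^2R^{q-2}\rho^2/n\big)-\frac\bl2\Big)\le-\omega .
\]
The other coordinates $k\ge2$ feel only weight decay. Finally, if $-R/\alpha\le a\le-R/(2\alpha)$, then all $z_i\le2R$, and
\[
f_a\ge\frac{\bl R}{2\alpha}-q\alpha(2R)^{q-1}=\frac R\alpha\Big(\frac\bl2-O\big(\alpha^2R^{q-2}\big)\Big)\ge\omega .
\]
Both displays use $R^{q-2}(\rho^2/n+\alpha^2)\le\theta\ll\bl$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grow}]
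We use two properties of the algorithm. Each step moves a coordinate by at most $\omega$. A force of magnitude at least $\omega$ moves it in the direction of the force, by an amount bounded below independently of $t$. For Adam these follow from Lemma~\ref{lem:steps}, and for GD from Appendix~\ref{app:gdprelim}.

For a training or typical test example, confinement gives
\[
G_y\le F_y\le G_y+m(2\sigma_0R)^q,\qquad0\le F_{-y}\le(2\alpha)^qG_{-y}+O\big(m(\sigma_0R/\alpha)^q\big).
\]
So the claims about the outputs hold as long as $G_{\pm1}=O(\log(1/\lambda))$.

Let $P_j=\sigma_0^q\sum_r\max\{a_{j,r},A\}^q=G_j+o(1)$. One step changes $P_j$ by $o(1)$, and filters with $a<A/2$ do not contribute to the change. The hypotheses give $\lambda=o((\sigma_0A)^{q-2})=o(1)$. Put $\bar G=2\log(1/\lambda)$.

We show by induction that $P_{\pm1}\le\bar G+1$. Only the case $P_j\in[\bar G,\bar G+1]$ needs an argument. Then $\ell_i\le2\lambda^2$ for all examples of class $j$. So every filter of that class with $a\ge A/2$ has
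\[
f_a\le2q\lambda^2a^{q-1}-\bl a=\bl a\big[2q\lambda(\sigma_0a)^{q-2}-1\big]\le-\bl a/2\le-\omega,
\]
where we used $(\sigma_0a)^{q-2}\le\bar G+1$. Hence $P_j$ does not increase.

If instead $P_j\le2$, then $\ell_i\ge1/10$ for the examples of class $j$. So every filter of that class with $a\ge A/2$ has
\[
f_a\ge\frac q{21}a^{q-1}-q\alpha(R+\alpha a)^{q-1}-\bl a\ge\frac q{22}a^{q-1}\ge\omega .
\]
Hence $P_j$ does not decrease, and once it has exceeded $2$ it stays above $2-o(1)$. A filter with $a\ge A$ keeps growing until $P_j>2$. Under Adam, $\sigma_0a$ grows by at least $\eta/2$ per step, so this takes at most $4/\eta+1$ steps.
\end{proof}

\subsection{Completing the proof}\label{app:finish}

Apply Lemma~\ref{lem:grow} from iteration $T_1$, with $A=\iota$ and $R=\alpha^{-1/(q-1)}$. Its hypotheses hold because $\alpha R^{q-1}=1$, $\bl\ll1$, $A+R/\alpha\le2\rho/\alpha$ and $\log(1/\lambda)=O(\iota)$. Lemmas~\ref{lem:prune}, \ref{lem:confine} and~\ref{lem:grow} bound all $|a|$ and $[z_i]_+$ by $o(N^2)$. One step changes them by $o(1)$, so they never exceed $N^2$. All the lemmas therefore hold without the provisional restriction on time.

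We have $T_1=o(1/\eta)$. By Lemmas~\ref{lem:select} and~\ref{lem:grow}, Adam succeeds by iteration $5/\eta$ if each class has a filter with $a^{(0)}\in[h_+,\sqrt\kappa/2]$. If all filters of some class $j$ have $a^{(0)}\le h_-$, then $G_j\le m\sigma_0^q=o(1)$ from $T_1$ on, and Adam loses that class. Typical examples of class $j$ then have loss $\log2-o(1)$.

The $2m$ values $a^{(0)}$ are independent standard Gaussians. By Lemma~\ref{lem:h} and $Q(\sqrt\kappa/2)=o(1/\kappa)$,
\[
\PP\big(h_+\le g\le\sqrt\kappa/2\big)\sim\frac1{e^2(1+2\delta)\kappa},\qquad\PP(g>h_-)\sim\frac1{e^2(1-2\delta)\kappa}.
\]
For small $\delta$, multiplying $x\ge0$ by $1+O(\delta)$ changes $e^{-x}$ by $O(\delta)$, uniformly in $x$. So the two outcomes have probabilities at least $p-O(\delta)-o(1)$ and $1-p-O(\delta)-o(1)$. They are disjoint, and $\delta$ is arbitrary. \qed

\section{Proof of Theorem~\ref{thm:gd}: Gradient Descent}

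\subsection{Preliminaries}\label{app:gdprelim}

Let $Z=3\rho\sqrt{\log(mn)}$. For a noise vector satisfying \eqref{eq:data}, the probability that some filter has $|\la\ub^{(0)},\txi\ra|>Z$ is at most $4m(mn)^{-4}$. So with high probability all $|\zeta_i^{(0)}|\le Z$. Likewise all $|a^{(0)}|\le Z/\rho$, and $\|\Wb^{(0)}\|_F^2\le4md\sigma_0^2$. In this appendix, a typical test example must also have $|\la\ub^{(0)},\txi\ra|\le Z$ for every filter. By Markov's inequality, with high probability over the initialization, this excludes a test probability of at most $n^{-3}$.

In both parts of the theorem $m(\sigma_0Z)^q=o(1)$, so the initial outputs are $o(1)$. The sublevel set $\{L\le L(\Wb^{(0)})\}$ therefore lies in the ball $\|\Wb\|_F^2\le2/\lambda+\|\Wb^{(0)}\|_F^2\le N$. On the ball of radius $N$, the gradient and Hessian of $L$ are bounded by $N^C$. By induction,
\begin{equation}\label{eq:descent}
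L(\Wb^{(t+1)})\le L(\Wb^{(t)})-\frac\eta2\|\nabla L(\Wb^{(t)})\|_F^2
\end{equation}
for all $t$, and the iterates are bounded. A normalized coordinate moves by $\eta\sigma_0^{q-2}$ times its force, and one step changes each $a$ and each $\zeta_i$ by at most $\omega/2$.

Coordinates outside $\{1\}\cup\bigcup_i\cB_i$ equal $c_t$ times their initial values. Also, a flip is permanent. Indeed, if $a^{(t)}\le0$, then \eqref{eq:forces} gives
\begin{equation}\label{eq:absorb}
a^{(t+1)}\le a^{(t)}\big(1-\eta\lambda-\eta q|\sigma_0a^{(t)}|^{q-2}\big)\le0 .
\end{equation}

\subsection{Below the threshold}\label{app:flip}

\begin{proof}[Proof of Lemma~\ref{lem:flip}]
With high probability, every filter has
\begin{equation}\label{eq:init}
|a^{(0)}|\le\sqrt{(1-\delta)\kappa},\qquad\Psi(\bzeta^{(0)})\ge(1-o(1))\sqrt\kappa .
\end{equation}
The first bound fails with probability at most $4me^{-(1-\delta)\kappa/2}\le4e^{-\delta\kappa/2}$. For the second, we use that independent nonnegative variables $Y_i$ satisfy
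\[
\PP\Big(\sum_iY_i\le\sum_i\EE Y_i-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_i\EE Y_i^2}\Big)\qquad(x>0)
\]
\citep{maurer}. Given the data, the $\zeta_i^{(0)}$ are independent Gaussians with variance $(1+o(1))\rho^2$. Take $Y_i=[\zeta_i^{(0)}/\rho]_+^{q-1}$ and $x=n^{0.9}$. The failure probability is $e^{-\Omega(n^{0.8})}$ per filter, whereas $\log m\le\kappa\le n^{2/3}$. None of these events depends on $\lambda$ or $\eta$.

Let $\tau_t=\sum_{t'<t}\nu_{t'}$. Let $H$ be any number with $\gamma:=HZ^{q-2}\rho^2/n=o(1)$. We claim that whenever $\tau_t\le H$, every filter satisfies
\begin{equation}\label{eq:claim}
|\hat\zeta_i|\le2Z,\qquad-Z\le\hat a\le[a^{(0)}]_+,\qquad\hat a>0\ \Longrightarrow\ \hat f\le-c\,\kappa^{(q-1)/2},
\end{equation}
where $c>0$ depends only on $q$ and $\delta$. We argue by induction.

Suppose that the first two bounds hold up to iteration $t$. Then $|\hat z_i|\le3Z$, so the outputs are $o(1)$ and $\ell_i=\frac12+o(1)$. Consider a filter with $\hat a^{(t)}>0$. By \eqref{eq:absorb}, it has had $0<\hat a\le\sqrt{(1-\delta)\kappa}$ since the start. By \eqref{eq:hat}, the drift $D_i=\max_{t'\le t}|\hat\zeta_i^{(t')}-\zeta_i^{(0)}|$ satisfies
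\[
D_i\le O(\gamma)\big([\zeta_i^{(0)}]_++D_i+\alpha\sqrt\kappa\big).
\]
Hence $[\hat z_i]_+\ge(1-o(1))[\zeta_i^{(0)}]_+-o(\rho)$, and \eqref{eq:init} gives $\Psi(\hat\zb)\ge(1-o(1))\sqrt\kappa$. Formula \eqref{eq:key}, without its decay term, applies to $\hat f$. This proves the third bound at iteration $t$.

Now let $\tau_{t+1}\le H$. The third bound and \eqref{eq:absorb} give $\hat a^{(t+1)}\le[a^{(0)}]_+$. The total change of any $\hat\zeta_i$ is $O(\gamma Z)$, so $|\hat\zeta_i^{(t+1)}|\le2Z$. For $\hat a\in[-Z,-Z/2]$ we have $\hat f\ge\frac q5(Z/2)^{q-1}-q\alpha(3Z)^{q-1}>0$. One step changes $\hat a$ by $o(1)$, so $\hat a^{(t+1)}\ge-Z$. This proves \eqref{eq:claim}.

Take $H=2\kappa^{1-q/2}/c$. Since $\log(mn)\le\kappa+\iota$, we have $\gamma=\tilde O(\rho^q/n)=o(1)$. If $\tau_t\le H$ for all $t$, then $\hat a$ is bounded, and $a^{(t)}=c_t\hat a^{(t)}\to0$. Otherwise some $\tau_t$ lies in $[H/2,H]$, because $\nu_t\le2\eta$. By \eqref{eq:claim}, every filter has $\hat a\le0$ at that iteration, and by \eqref{eq:absorb} this persists. The lemma holds in both cases.
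\end{proof}

If in addition $m\le\poly(n)$ and $\bl\gg\theta$, then \eqref{eq:claim} applies with $H=2/\bl\ge\sup_t\tau_t$. The component of $\hat\ub$ orthogonal to $\vb$ and all $\txi_i$ is constant. So $\hat\ub$ is bounded and $\Wb^{(t)}\to\mathbf 0$, as stated after Corollary~\ref{cor}.

\begin{proof}[Proof of part 1(a)]
At a limit point, all $a_{j,r}\le0$, and the coordinates unseen in training vanish. Let $U_j=\sigma_0^q\sum_r|a_{j,r}|^q$. A typical test example has $F_y=\alpha^qU_y$ and $F_{-y}=U_{-y}$. One of the two labels has $U_y\le U_{-y}$, and all typical examples with that label are misclassified.
\end{proof}

\begin{proof}[Proof of part 1(b)]
Here $m\le\poly(n)$, so $Z=\tilde O(\rho)$. Fix a typical test noise $\txi$. The numbers $\zeta_{j,r}=\la\hat\ub_{j,r},\txi\ra$ do not depend on $t$, $\lambda$ or $\eta$. Neither does
\[
Y=\sum_r\big[\sigma(\zeta_{1,r})-\sigma(\zeta_{-1,r})\big].
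\]
The example with this noise and label $y$ has margin $(\sigma_0c_t)^qM^y$, where
\[
M^y=\sum_{j,r}jy\big[\sigma(jy\,\hat a_{j,r})+\sigma(\zeta_{j,r}-\alpha jy\,\hat a_{j,r})\big].
\]
For $|\zeta|\le Z$, Young's inequality and $\alpha=o(1)$ give
\[
|\sigma(\zeta\pm\alpha\hat a)-\sigma(\zeta)|\le q\alpha|\hat a|(Z+\alpha|\hat a|)^{q-1}\le\tfrac14|\hat a|^q+O\big(\alpha^{q/(q-1)}Z^q\big).
\]
By Lemma~\ref{lem:flip}, $\sigma(\hat a)-\sigma(-\hat a)\le-|\hat a|^q+2\kappa^{q/2}$, and $\kappa^{q/2}=O(\alpha^{q/(q-1)}Z^q)$. Put $U=\sum_{j,r}|\hat a_{j,r}|^q$, and let $J$ be a sufficiently large constant times $m\alpha^{q/(q-1)}Z^q$. Then
\[
M^{1}+M^{-1}\le-\tfrac12U+J,\qquad|M^y-yY|\le\tfrac54U+J .
\]
If both margins are positive, the first inequality gives $U\le2J$, and the second then gives $|Y|\le4J$.

The assumption on $m$ gives $J=o(\sqrt m\rho^q)$. For fixed $\txi$ and random initialization, $Y/\|\txi\|_2^q$ is a sum of $m$ independent copies of one centered variable with finite positive variance. By the central limit theorem, $\PP(|Y|\le4J)=o(1)$, uniformly over $\txi$ satisfying \eqref{eq:data}. By Markov's inequality, with high probability over the initialization, only an $o(1)$ fraction of test noises have $|Y|\le4J$. For every other typical noise, at least one of the two equally likely labels is misclassified at each iteration.
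\end{proof}

\begin{proof}[Proof of part 1(c)]
Each filter has $\zeta_i^{(0)}\ge\rho$ with probability at least $0.15$. Since $n\cdot0.85^m=o(1)$, with high probability every example $i$ has such a filter in its own class. For that filter, $\hat\zeta_i$ is nondecreasing by \eqref{eq:hat}. Lemma~\ref{lem:flip} then gives $\hat z_i\ge\rho-\alpha\sqrt\kappa\ge\rho/2$ for all $t$.

We have $L(\Wb^{(0)})\le1$, so $\lambda\|\Wb^{(t)}\|_F\le\sqrt{2\lambda}$. By \eqref{eq:descent}, some $t\le1/(100n\lambda\eta)$ has $\|\nabla L(\Wb^{(t)})\|_F^2\le200n\lambda$. At that iteration $c_t\ge1/2$. Differentiating $L$ in the direction $\txi_i/\|\txi_i\|_2$ of the chosen filter gives
\[
\frac{\ell_i}n\,\sigma'(\sigma_0\rho/4)\,\|\txi_i\|_2\le\sqrt{200n\lambda}+\sqrt{2\lambda}.
\]
The bound on $\lambda$ yields $\ell_i\le1/(10n)$ for all $i$. So each loss $-\log(1-\ell_i)$ is at most $1/(5n)$.

By \eqref{eq:descent} and Cauchy--Schwarz, $\|\Wb^{(t)}-\Wb^{(0)}\|_F^2\le2t\eta$. The penalty is therefore at most $\lambda\|\Wb^{(0)}\|_F^2+2\lambda t\eta\le1/(5n)$. Thus $L\le2/(5n)<(\log2)/n$ from this iteration on, and also at every limit point. This forces all training margins to be positive.
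\end{proof}

\subsection{Above the threshold}

\begin{proof}[Proof of part 2]
The hypotheses give $\log m=O(\kappa+\iota)$, so $Z=\tilde O(\rho\sqrt\kappa)$. Take $R=2Z$ and $A=Z$. Then
\begin{equation}\label{eq:window}
R^{q-2}(\rho^2/n+\alpha^2)=\tilde O\big(\theta\kappa^{(q-2)/2}\big)\ll\bl\ll\kappa^{(q-2)/2}.
\end{equation}

We first check that the network stays $R$-confined. In one step, $\zeta_i$ changes by $\eta\sigma_0^{q-2}$ times
\begin{equation}\label{eq:zetaforce}
\frac1n\chi_i\ell_i\sigma'(z_i)\|\txi_i\|_2^2-\bl\zeta_i .
\end{equation}
In a confined network, the first term is at most $O(R^{q-1}\rho^2/n)$. By \eqref{eq:window}, the change is negative when $\zeta_i\ge R/2$. As in the proof of Lemma~\ref{lem:confine}, \eqref{eq:window} also gives $f_a>0$ when $-R/\alpha\le a\le-R/(2\alpha)$. Responses to typical test noise only shrink. So \eqref{eq:barrier} gives confinement for all $t$.

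We have $\log(1/\lambda)=O(\kappa+\iota)$. By \eqref{eq:params} and \eqref{eq:window}, Lemma~\ref{lem:grow} applies from iteration $0$. It remains to show that some filter of each class $j$ reaches $A$.

Since $mQ(\sqrt{(1+\delta)\kappa})\to\infty$, with high probability class $j$ has a filter with $a^{(0)}\ge\sqrt{(1+\delta)\kappa}$. Take the first one. This choice depends only on the first coordinates, so Chebyshev's inequality gives $\Psi(\bzeta^{(0)})=(1+o(1))\sqrt\kappa$ for it. While its $a$ is nonnegative, the first term of \eqref{eq:zetaforce} is at most $\bl[\zeta_i]_+$. So $[\zeta_i]_+$ does not increase, and
\[
\Psi(\zb)\le(1+o(1))\sqrt\kappa+o(a).
\]
Until some filter of class $j$ reaches $A$, we have $G_j=o(1)$. By Lemma~\ref{lem:grow}, $\ell_i=\frac12+o(1)$ in class $j$, and $\ell_i\le\frac12+o(1)$ in the other class. So \eqref{eq:key} remains valid as a lower bound. With \eqref{eq:window}, it gives $f_a\ge\Omega(a^{q-1})$ for our filter whenever $a\ge\sqrt{(1+\delta)\kappa}$. This filter therefore keeps growing until some filter of its class reaches $A$. Lemma~\ref{lem:grow} completes the proof.
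\end{proof}

\end{document}
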